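# Population Collapse under Fixed-Step Hypervolume Indicator Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of the hypervolume indicator moves all $\mu$ points of an approximation set at once. Experiments have shown that some points become dominated on the way to the Pareto front. We prove that, for large bi-objective populations and one small constant step size, this loss is almost total.

Consider any two objectives that are bounded together with their first and second derivatives, and any start whose points are uniformly far from being Pareto critical. Let points be deleted once they are dominated. If every step has a random error of size $\mu^{-a}$, for any fixed $a\ge1$, then with high probability only $O(\log^{7/2}\mu)$ points survive. In exact arithmetic, from a start perturbed by the same amount at which the two objective gradients are uniformly linearly independent, $O(\mu^{10/11}\log\mu)$ points survive. For $m$ objectives we consider regions where the logarithms of the objectives have bounded derivatives and uniformly acute gradients. Only a share $\exp(-\Omega(\mu^{m/(m-1)}))$ of all starts has hypervolume above a fixed level and moves a constant fraction of its points a fixed distance before any point leaves the region. This exponent is optimal. As a by-product we prove the differentiability conjecture of Emmerich and Deutz for populations in the interior of the reference space.

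**Keywords:** Set Oriented Optimization, Hypervolume Indicator, Gradient Ascent, Instability, Lower Bounds.

## 1 Introduction

A gradient field is useful in optimization if following it leads to good solutions. For an indicator of sets, an increase of the indicator is not enough. All $\mu$ points should arrive near the Pareto front. A point that is strictly dominated on the way has zero gradient and contributes nothing.

Emmerich and Deutz [1] described the gradient field of the hypervolume indicator. They showed that it can be evaluated in time $\Theta(\mu d+\mu\log\mu)$ for two and three objectives in $d$ variables, and they derived equations for its zeros. The zeros of interest are those at which all points are non-dominated. This paper asks whether the field leads there. For gradient ascent with one small constant step size, we address the following research questions:

- How many of $\mu$ points reach the Pareto front from a start at a positive distance?
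- Can a benign problem, a good reference point, a careful initial spacing or exact arithmetic prevent the loss of points?
- How does the difficulty depend on the number of objectives?

For two objectives the answers hold for every smooth bounded problem and every start that is uniformly far from Pareto criticality. If dominated points are deleted and the steps have random errors of inverse-polynomial size, only polylogarithmically many points survive (Theorem 2). On a front with a smooth, strictly sloping arc, the hypervolume error then stays above an inverse polylogarithm of $\mu$, whereas $\mu$ well-chosen points have error $O(1/\mu)$ (Corollary 2). In exact arithmetic a vanishing fraction survives, provided that the start is perturbed once and the objective gradients are uniformly independent there (Theorem 3). If dominated points are kept or repaired, a large list of non-critical, non-dominated points must keep changing at a high rate (Theorem 1).

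For $m$ objectives we treat the phase of the search in which the objective gradients agree, in exact arithmetic and without deletion. There we determine the optimal exponent for the volume of starts that move many points (Theorems 4 and 5).

The cause is a conflict of time scales. The gradient components are the sizes of the faces of the dominated region. Their sum is bounded, so moving $\mu$ points a fixed distance takes time of order $\mu$. But a point that is slightly ahead of its neighbors has larger faces and moves faster still. With two objectives such a lead doubles in constant time.

The results are asymptotic. They do not cover methods that normalize the subgradients or adapt a separate step size for each point.

Section 3 defines the iteration, and Section 4 treats the non-differentiable points of the indicator. Sections 5 and 6 contain the bi-objective analysis. Section 7 deals with an arbitrary number of objectives.

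## 2 Related Work

Hypervolume gradient ascent was proposed by Emmerich, Deutz and Beume [2]. Sosa Hernández, Schütze and Emmerich [3] observed numerically that some points become dominated while others barely move. Miranda and Von Zuben [4] attributed this to competition between points, in particular to the large gradients of the extreme points, and stressed that it does not always happen.

Later work designed remedies. Wang et al. [5,6] normalize the subgradients and steer dominated points. Deist et al. [7] use the uncrowded hypervolume. Emmerich [8] studies layered indicators and their regularity, and leaves a convergence theory open. We know of no earlier bound on the number of points that the unmodified field can transport. The mechanism below does not need fast extreme points.

The second derivatives of the indicator were computed in [3] for two objectives and by Deutz, Emmerich and Wang [9] in general. Lemma 1 restates them in the form we need.

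Several tools come from other areas. Coupling two runs to show that the set of non-escaping starts is thin is the method of Jin et al. [10] for saddle points. Tracking a Rayleigh quotient is a discrete form of the logarithmic convexity method of Agmon and Nirenberg [11]. Section 7 combines Liouville's volume argument with the inequality of Loomis and Whitney [12], and its example uses the simplex lattice of Das and Dennis [13].

## 3 Formal Definition of Hypervolume Indicator Gradient Ascent

### 3.1 Hypervolume Indicator and Its Gradient

We maximize $f=(f_1,\dots,f_m):\mathbb R^d\to\mathbb R^m$, where $m\ge2$. After a translation the reference point is $0$. A *population* is a vector $X=(x_1,\dots,x_\mu)\in\mathbb R^{\mu d}$ with $\mu\ge2$. Its image $Y=F(X)$ has subvectors $y_i=f(x_i)$ with coordinates $y_{ik}$. We put
$$\mathcal H(Y)=\operatorname{vol}\Big(\bigcup_i[0,y_i]\Big),\qquad \mathcal H_F=\mathcal H\circ F .$$

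Let $y^{\check k}$ denote $y$ without its $k$-th coordinate. For positive $Y$, the $k$-th *face* of point $i$ is
$$W_{ik}=[0,y_i^{\check k}]\setminus\bigcup_{j:\,y_{jk}>y_{ik}}[0,y_j^{\check k}],$$
and $A_{ik}$ is its $(m-1)$-dimensional volume. A population is *generic* if no two points share the value of an objective. By [1, Theorems 1 and 3], a generic population has $\partial\mathcal H/\partial y_{ik}=A_{ik}$, and the $i$-th subvector of $\nabla\mathcal H_F$ is
$$g_i=\sum_k A_{ik}\nabla f_k(x_i).\tag{1}$$

### 3.2 The Iteration

One step with step size $\eta$ and error level $\sigma\ge0$ is
$$x_i\leftarrow x_i+\eta\,(g_i+\sigma\xi_i).\tag{2}$$
The errors $\xi_i$ are uniform on the unit ball, independently for all points and steps. A step lasts *time* $\eta$.

**Definition 1.** A point is *proper* if its objective values are positive and no other point of the population is at least as good in every objective. In ascent *with deletion*, improper points are removed at the start. In each step all points then move simultaneously along the straight segments given by (2), and a point is removed at the first moment at which it is not proper.

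Properness is thus tested along the whole path, as it would be for the gradient flow.

**Definition 2.** Let $0<\varepsilon\le1$. A point $x$ is *$\varepsilon$-regular* if some unit vector $e$ satisfies $\nabla f_k(x)\cdot e\ge\varepsilon$ for all $k$.

The points that are not $\varepsilon$-regular for any $\varepsilon$ are the Pareto critical points [14].

Throughout, $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. They depend only on $d$, $m$ and the constants named in the assumptions, and never on $\mu$, $\eta$, $\sigma$ or the start.

## 4 Semiconvexity and the Set of Differentiable Points

For $l\ne k$, let $E_{ikl}$ be the $(m-2)$-dimensional volume of the projection of $W_{ik}$ along coordinate $l$. For $m=2$ this is $1$ if the face is non-empty and $0$ otherwise.

**Lemma 1.** *Let $Y$ be positive and generic. Then $\partial A_{ik}/\partial y_{jk}=0$ for all $j$. For $l\ne k$,*
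$$\frac{\partial A_{ik}}{\partial y_{il}}=E_{ikl},\qquad \sum_{j\ne i}\Big|\frac{\partial A_{ik}}{\partial y_{jl}}\Big|\le E_{ikl},$$
*and the term with index $j$ vanishes unless $y_{jl}<y_{il}$.*

*Proof.* The face depends on the $k$-th coordinates only through their order. Now fix a vector $z$ of the coordinates other than $k$ and $l$, inside the projected box of $y_i$. The fiber of $W_{ik}$ over $z$ has length $\max(0,y_{il}-t)$. Here $t$ is the largest $y_{jl}$ among the points with $y_{jk}>y_{ik}$ whose projected box contains $z$, and $t=0$ if there is none.

By genericity, an empty fiber stays empty under small changes of the $l$-th coordinates. The length of a non-empty fiber has derivative $1$ in $y_{il}$, and derivative $-1$ in at most one other variable $y_{jl}<y_{il}$. Integrate over $z$. □

**Proposition 1.** *The function $\mathcal H(Y)+(m-1)|Y|^2$ is convex on $[0,1]^{\mu m}$.*

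*Proof.* Group the variables into $m$ blocks by objective, and consider the Hessian of the Lipschitz function $\mathcal H$ in the sense of distributions. The formula
$$\mathcal H(Y)=\int_{z\ge0}\max\big(\{0\}\cup\{y_{ik}:z\le y_i^{\check k}\}\big)\,dz$$
shows that $\mathcal H$ is convex in block $k$. So the diagonal blocks are positive semidefinite.

For fixed block $k$, the function $A_{ik}$ is uniformly Lipschitz in the other blocks. The off-diagonal blocks are therefore functions, given almost everywhere by Lemma 1. They form a symmetric matrix with absolute row sums at most $2(m-1)$. Hence the Hessian is at least $-2(m-1)I$. □

Two points are called *interlaced* in [1] if they share their $k$-th coordinate for some $k$ and their $k$-th faces overlap in positive volume. It is shown there that interlacing destroys differentiability, and the converse is conjectured.

**Corollary 1.** *At a positive vector $Y$, the function $\mathcal H$ is differentiable if and only if no two points are interlaced.*

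*Proof.* A convex function is differentiable at an interior point if all its partial derivatives exist there [15, Theorem 25.2]. By scaling and Proposition 1, the same holds for $\mathcal H$. The right derivative in $y_{ik}$ is $A_{ik}$. The left derivative is the volume that remains of $W_{ik}$ after removing the faces $W_{jk}$ with $j\ne i$ and $y_{jk}=y_{ik}$. The two agree for all $i,k$ exactly if there is no interlacing. □

## 5 Instability in the Bi-objective Case

In this section and the next, $m=2$ and we assume the following.

**Assumption A.** The objectives are $C^2$. On the convex hull of $D=\{f_1>0,\ f_2>0\}$, the quantities $|f_k|$, $|\nabla f_k|$ and $\|\nabla^2f_k\|$ are at most $M$, where $M\ge1$. The step size satisfies $\eta\le1/(32M^2)$.

Such an $M$ exists, for example, whenever $D$ is bounded.

### 5.1 Lists and Narrow Segments

The proper points, sorted by increasing $f_1$, form the *list*. An ordered pair of neighbors in the list is a *link*. For a proper point, (1) reads
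$$g_i=b_i\nabla f_1(x_i)+a_i\nabla f_2(x_i),\quad a_i=f_1(x_i)-f_1(x_{i-1}),\quad b_i=f_2(x_i)-f_2(x_{i+1}),\tag{3}$$
where the value of a missing neighbor is $0$. We also use (3) when improper points cause ties. Since $\sum a_i\le M$ and $\sum b_i\le M$,
$$\sum_i|g_i|\le2M^2.\tag{4}$$

A *segment* is a sequence of consecutive points of the list. It has two *ends*, and its other points are *interior*. Its *width* is the $\ell_1$-distance between the objective vectors of its ends.

A segment *persists* over a period if, at every step, its ends are proper and the points between them are exactly its undeleted interior points, all in the original order. In ascent with deletion, two points cannot change order without one of them being removed. So there every segment whose ends survive persists.

Given a rate $0<\lambda\le1$ and a precision $S\ge1$, define
$$T=\frac{100S}{\lambda},\quad N=\Big\lceil\frac T\eta\Big\rceil,\quad \theta=\frac{c_0\lambda}{\sqrt S},\quad L=\Big\lceil\frac{4S}{\theta}\Big\rceil,\quad \kappa=\frac{\theta}{8MT}.\tag{5}$$
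The constant $c_0\le1/25$ is fixed in the proof of Lemma 4 and depends only on $M$. Note that $(N+1)\eta\le2T$. For the rest of this section we assume that the error level of the steps is at most $\kappa/(16MT)$. It may be zero.

A segment is *narrow* over a period if it persists and has width at most $\kappa$ at every step.

**Lemma 2.** *Consider a family of segments that persist over a period of duration at most $2T$. Suppose that every link of the initial list lies in at most $q$ of them, and that every point is an end of at most two. Then at most $C(q+T)/\kappa$ of them are not narrow.*

*Proof.* The initial widths sum to at most $2Mq$. A width grows by at most $2M$ times the distance traveled by the two ends. The errors contribute at most $\kappa/2$ to this for each segment. By (4), the gradient terms contribute at most $CT$ over the whole family. Apply Markov's inequality. □

### 5.2 Growth of Perturbations

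For a symmetric matrix $B$ write $Q(u)=u^\top Bu$ and $R(u)=Q(u)/|u|^2$. The next lemma needs no spectral gap.

**Lemma 3.** *Let $\|B\|\le4M^2$ and $R(u)\ge\lambda/2$. Let $u^+=u+\eta(Bu+v)$, where $|v|\le\omega|u|$ and $\omega\le\lambda/4$. Then*
$$R(u^+)\ge R(u)-2\eta\omega^2,\qquad Q(u^+)\ge(1+\eta\lambda/8)\,Q(u).$$

*Proof.* Let $|u|=1$. Put $R=R(u)$, $B'=B-RI$, $V=|B'u|$ and $z=B'u+v$. Then $u^+=u+\eta(Ru+z)$ and $u^\top B'u=0$. Therefore
$$(u^+)^\top B'u^+=2\eta\,z^\top B'u+\eta^2\big(2R\,z^\top B'u+z^\top B'z\big).$$
The first term is at least $2\eta(V^2-V\omega)$. The second has absolute value at most $4\eta^2\|B\|(V+\omega)^2\le\eta(V^2+\omega^2)$. So the sum is at least $\eta\big((V-\omega)^2-2\omega^2\big)\ge-2\eta\omega^2$.

Moreover $|u^+|\ge u\cdot u^+\ge1+\eta\lambda/4$. This gives the first claim. In particular $R(u^+)\ge(1-\eta\lambda/4)R$. The second claim follows from $(1-\eta\lambda/4)(1+\eta\lambda/4)^2\ge1+\eta\lambda/8$. □

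### 5.3 Separation of Two Runs

We now compare two runs inside a narrow segment. A deletion could destroy a growing perturbation. We show that this is prevented if the runs agree in just one real number per deletion.

**Definition 3.** A *scheme* consists of:

1. the ordered labels of a segment with $n$ interior points;
2. for each interior point, the step among the next $N$ in which it is deleted, or the information that it survives;
3. a *core*, which is an interval of interior points with at least $L$ surviving interior points on either side of it;
4. an *anchor* $z_i\in D$ for each interior point.

A run *follows* the scheme if the segment is narrow for these $N$ steps, its deletions are as prescribed, and each interior point starts within $\theta/2$ of its anchor.

In such a run every interior point has $a_i+b_i\le\kappa$. It travels at most $2T\cdot2M\kappa=\theta/2$, so it stays within $\theta$ of its anchor.

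Put $p_i=\nabla f_1(z_i)$ and $q_i=\nabla f_2(z_i)$. Number the interior points that are currently present consecutively, and define
$$Q(u)=2\sum_i(p_i\cdot u_i)\,(q_i\cdot u_i-q_{i+1}\cdot u_{i+1}),\tag{6}$$
where terms that refer to an end are zero. The symmetric matrix $B$ of this form has $\|B\|\le4M^2$, and
$$(Bu)_i=p_i\,(q_i\cdot u_i-q_{i+1}\cdot u_{i+1})+q_i\,(p_i\cdot u_i-p_{i-1}\cdot u_{i-1}).\tag{7}$$

Give the core points weight $w_i=1$. Give any other interior point the weight $w_i=e^{-\theta j}$, where $j$ counts the survivors between the core and point $i$, including $i$ if it survives. The weights of current neighbors differ by a factor of at most $e^\theta$. The two outermost interior points always have weight at most $e^{-4S}$.

We process the deletions of a step from left to right, using the positions at the end of the full move (2). The *mark* of the deletion of point $i$ is
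$$w_i\,p_i\cdot(x_i-z_i)-w_{i-1}\,p_{i-1}\cdot(x_{i-1}-z_{i-1})\ \in[-2M,2M].$$
Here $i-1$ is the current left neighbor, and the second term is omitted if that neighbor is an end.

**Lemma 4.** *Let $S$ exceed a sufficiently large constant, and let $n\le e^S$ and $1/\lambda\le e^S$. Put $\rho=e^{-S}$ and $\tau=\lambda\rho/(32Mn)$. Suppose that two runs follow the same scheme with the same errors, and that corresponding marks differ by at most $\tau$. Suppose also that the difference $u$ of their initial interior positions vanishes outside the core and satisfies $Q(u)\ge\lambda|u|^2$. Then $|u|<\rho$.*

*Proof.* Suppose $|u|\ge\rho$. Distinguish the second run by primes, and put $u_i=w_i(x_i-x_i')$ at all later times. We show by induction that
$$R(u)\ge\lambda/2\qquad\text{and}\qquad Q(u)\ge\lambda\rho^2/2.\tag{8}$$

*Effect of a step.* By (3),
$$\begin{aligned}g_i-g_i'={}&(b_i-b_i')\nabla f_1(x_i)+(a_i-a_i')\nabla f_2(x_i)\\&+b_i'\big(\nabla f_1(x_i)-\nabla f_1(x_i')\big)+a_i'\big(\nabla f_2(x_i)-\nabla f_2(x_i')\big).\end{aligned}$$
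The second line has norm at most $M\theta|x_i-x_i'|$. For an interior point $j$ we have $\nabla f_1(x_j)=p_j+O(\theta)$ and
$$f_1(x_j)-f_1(x_j')=p_j\cdot(x_j-x_j')+O(\theta|x_j-x_j'|),$$
and likewise for $f_2$. The objective values of an end differ between the runs by at most $M$.

Multiply by $w_i$ and compare with (7). The step takes $u$ to $u+\eta(Bu+v)$, where
$$|v|\le C_0(\theta|u|+e^{-4S})$$
and $C_0$ depends only on $M$. Fix $c_0=\min(1/25,\,1/(80C_0))$.

By (8), $|u|\ge\rho\sqrt{\lambda/(8M^2)}$. For large $S$ we also have $\theta\ge e^{-2S}$, and hence $e^{-4S}\le\theta|u|$. So Lemma 3 applies with $\omega=2C_0\theta\le\lambda/4$. The total decrease of $R$ in $N$ steps is at most $4T\omega^2\le\lambda/4$.

*Effect of a deletion.* Removing point $i$ from (6) lowers $Q$ by exactly
$$2\,(p_i\cdot u_i-p_{i-1}\cdot u_{i-1})\,(q_i\cdot u_i-q_{i+1}\cdot u_{i+1}).$$
The first bracket is the difference of the two marks. So $Q$ falls by at most $4M\tau|u|$. By (8), $\rho|u|\le2Q/\lambda$, so this is at most $Q/(4n)$. The norm $|u|$ does not increase. Hence both $Q$ and $R$ are multiplied by at least $1-1/(4n)$.

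*Conclusion.* There are at most $n$ deletions, and the product of their factors is at least $3/4$. After $j$ steps we therefore have $R\ge3\lambda/4-\lambda/4$ and $Q\ge\frac34\lambda\rho^2(1+\eta\lambda/8)^j$. This proves (8). After $N$ steps it gives
$$Q\ge\tfrac34e^{-3S}e^{\lambda T/16}\ge\tfrac34e^{3S}.$$
But $|u_i|\le2\theta\le2$, so $Q\le16M^2n\le16M^2e^S$. For large $S$ this is a contradiction. □

## 6 Collapse in the Bi-objective Case

Throughout this section $0<\sigma\le1/\mu$, and
$$\Lambda=\log\frac1{\sigma\eta}\ \ge\ \log\mu .$$
For constant $\eta$ and $\sigma=\mu^{-a}$ we have $\Lambda=O(\log\mu)$.

### 6.1 Errors in Every Step

A link is *broken* if at a later step its two points are no longer neighbors in the list in the same order. The first result does not depend on what is done with dominated points.

**Theorem 1.** *Let Assumption A hold. In a population of at most $\mu$ points, let the proper points follow (2), while improper points are kept, moved or deleted by any rule. Suppose that $P$ proper points are $\varepsilon$-regular in the current state. Then, with probability at least $1-\mu^{-2}$, at least*
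$$c\,(P-C\Lambda^3)/\Lambda^{3/2}$$
*links of the current list are broken within time $C\Lambda$.*

*Proof.* Use (5) with $\lambda=\varepsilon^2$ and $S=5\Lambda$. Then $T=O(\Lambda)$, and $L$ and $1/\kappa$ are $O(\Lambda^{3/2})$. We may assume that $\mu/\Lambda^3$ exceeds a large constant, since otherwise the claim is empty. Then $S$ is large and $\sigma\le\kappa/(16MT)$.

Take an $\varepsilon$-regular point with at least $L+1$ list points on each side, and consider the segment of $2L+3$ points centered there. Call this segment *quiet* if, during the next $N+1$ steps, none of its links is broken and it is narrow.

Take the current positions as anchors and the center as the core. If the segment is quiet, then after the first step the run follows the scheme with no deletions.

Let $e$ be the direction of Definition 2 at the center. Fix all randomness except the component $t$, along $e$, of the first error of the center. Suppose that the segment is quiet for two values $t$ and $t'$. After the first step the interior positions of the two runs differ only at the center, by $u=\eta\sigma(t-t')e$. By (6), $Q(u)\ge2\varepsilon^2|u|^2$. Lemma 4 gives $|t-t'|<e^{-4\Lambda}$.

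So the segment is quiet with probability at most $C\mu^{-4}$. With probability at least $1-\mu^{-2}$, none of these segments is quiet.

In that event, Lemma 2 shows that at most $C(L+T)/\kappa=O(\Lambda^3)$ of them have no broken link. There are at least $P-2L-2$ segments, and each link lies in at most $2L+2$ of them. The bound follows. □

**Theorem 2.** *Let Assumption A hold, and run ascent with deletion and error level $\sigma$ from any $\mu$ points that are $\varepsilon$-regular. With probability at least $1-1/\mu$, at most $C\Lambda^{7/2}$ points are left at time $C\Lambda^{7/2}$.*

*Proof.* We may assume that $\mu/\Lambda^{7/2}$ exceeds a large constant. Apply Theorem 1, with $\varepsilon/2$ in place of $\varepsilon$, to $J=\lceil C_1\Lambda^{3/2}\log\mu\rceil$ consecutive periods. Their total duration is $t_*=O(\Lambda^{7/2})$. Since $J\le\mu$, its conclusion holds in all of them with probability at least $1-1/\mu$.

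A point that is no longer $(\varepsilon/2)$-regular has moved at least $\varepsilon/(2M)$. Up to time $t_*$ the errors account for at most $\sigma t_*\le\varepsilon/(4M)$ of this. By (4) there are only $O(t_*)$ such points.

A link is broken only by the deletion of one of its points, and a deletion breaks at most two links of the list at the start of a period. So the number $K_j$ of points left after $j$ periods satisfies
$$K_{j+1}\le K_j-c\,(K_j-K_*)/\Lambda^{3/2},\qquad K_*=O(\Lambda^3+t_*).$$
The constant $c$ does not depend on $C_1$. Taking $C_1=1/c$ gives $K_J\le K_*+1$. □

### 6.2 Exact Arithmetic

Without fresh errors, all randomness must come from the start. A segment of $n$ points has almost $n$ unstable directions, and by Lemma 4 each deletion uses up only one of them. So many directions remain unless almost all points are deleted.

**Theorem 3.** *Let Assumption A hold and let $0<\varepsilon\le1$. Let $z_1,\dots,z_\mu\in D$ be any points at which*
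$$|s\nabla f_1+t\nabla f_2|\ge\varepsilon\sqrt{s^2+t^2}\quad\text{for all } s,t\in\mathbb R.$$
*Start at $x_i=z_i+\sigma\xi_i$, and run ascent with deletion and without any further errors. With probability at least $1-1/\mu$, at most $C\Lambda^{3/11}\mu^{10/11}$ points are left at time $C\Lambda^{3/11}\mu^{10/11}$.*

*Proof.* Put $\beta=C_2(\Lambda^3/\mu)^{1/11}$. We may assume $\beta<1$. Use (5) with
$$\ell=\lceil128/\beta\rceil,\qquad\lambda=\frac{\varepsilon^2}{2\ell^2},\qquad S=\frac{C_1\Lambda}{\beta},$$
and put $k=\lceil64L/\beta\rceil$. The large constant $C_1$ is chosen first, and then $C_2$.

We have $L=O(\Lambda^{3/2}\beta^{-7/2})$ and $1/\kappa=O(\Lambda^{3/2}\beta^{-11/2})$. Hence
$$k/\kappa=O(\Lambda^3\beta^{-10})=O(\beta\mu/C_2^{11}).\tag{9}$$
So $k/\kappa$ is as small a fraction of $\beta\mu$ as we wish. Since $1/\lambda\le T\le L\le k$ and $2/\theta\le L$, all these numbers are at most $\beta\mu$. In particular $\sigma\le\theta/2$ and $N+1\le2e^\Lambda$, and the size conditions of Lemma 4 hold. It suffices to show that more than $\beta\mu$ points survive $N$ steps with probability at most $1/\mu$.

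*Step 1: many survivors yield a scheme.* Suppose that $K>\beta\mu$ points survive, with ranks $r_1<\dots<r_K$ in the initial list. For $1\le j\le K-k-1$ consider the segment from $r_j$ to $r_{j+k+1}$. There are at least $K/2$ such segments, and each has $k$ surviving interior points. Let its core consist of the points strictly between $r_{j+L}$ and $r_{j+k+1-L}$.

Summed over $j$, the numbers of interior points give at most $(k+1)\mu$. The numbers of interior points outside the core give at most $2L\mu$. Their averages are thus at most $4k/\beta$ and $4L/\beta$. By Markov's inequality, at least $K/4$ segments satisfy
$$n\le16k/\beta,\qquad\#\{\text{interior points outside the core}\}\le k/4.\tag{10}$$
By Lemma 2 and (9), one of them is narrow. So the run follows a scheme that has anchors $z_i$, has $k$ surviving interior points and satisfies (10). Counting labels and deletion steps, there are at most $\exp(C\Lambda k/\beta)$ such schemes.

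*Step 2: the unstable subspace.* Fix such a scheme. Choose $e_i$ with $p_i\cdot e_i=q_i\cdot e_i=1$ and $|e_i|\le\sqrt2/\varepsilon$. Divide the core into at most $n/\ell+1$ groups of at most $\ell$ consecutive points. Let $V$ consist of the vectors $u_i=t_ie_i$ for which $t$ vanishes outside the core and sums to zero on each group. By (10),
$$\dim V\ge n-k/4-k/8-1\ge n-k/2 .$$

On $V$, formula (6) becomes $Q(u)=\sum(t_i-t_{i+1})^2$. Within a group, each $|t_i|$ is at most the sum of the absolute successive differences. By Cauchy–Schwarz, $\sum t_i^2\le\ell^2Q(u)$. Thus $Q(u)\ge\lambda|u|^2$ on $V$.

*Step 3: probability of the scheme.* Consider the starts in one translate of $V$ whose runs follow the scheme. Sort them into classes by placing each of the $n-k$ marks in an interval of length $\tau$. There are at most $(Cn/(\lambda\rho))^{n-k}$ classes. By Lemma 4, each has diameter at most $\rho$. Their total volume within the translate is therefore at most
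$$(Cn/(\lambda\rho))^{n-k}\rho^{\dim V}\le(Cn/\lambda)^n\rho^{k/2}.$$

Condition on the initial positions outside the core. The core positions have joint density at most $(C\sigma^{-d})^n$. Their support has diameter at most $2\sigma\sqrt n\le1$, so its projection orthogonal to $V$ has volume at most $1$. By Fubini's theorem, the scheme is followed with probability at most $\exp(C\Lambda n-Sk/2)$.

Summing over the schemes gives at most $\exp\big((C-C_1/2)\Lambda k/\beta\big)$, where $C$ does not depend on $C_1$ or $C_2$. For large $C_1$ this is at most $1/\mu$. □

### 6.3 Consequences for the Approximation

Let $H^*$ be the area dominated by all attainable objective vectors. A lower Riemann sum with $\mu$ equal steps shows that $\mu$ suitable points have error $H^*-\mathcal H_F=O(1/\mu)$.

**Corollary 2.** *Let $\Gamma=\Lambda^{7/2}$ in the setting of Theorem 2, and $\Gamma=\Lambda^{3/11}\mu^{10/11}$ in that of Theorem 3. With probability at least $1-1/\mu$ the following statements hold, however long the run lasts.*

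*(a) For $0<\delta\le1$, at most $C\Gamma/\delta$ points ever reach distance $\delta$ from their initial positions.*

*(b) Suppose that the Pareto front contains, in the positive quadrant, the graph of a function $\psi$ with $\psi'\le-s<0$ on an interval of length $\ell$. From time $C\Gamma$ on, the error is at least $c\,s\ell^2/\Gamma$.*

*Proof.* (a) Let $t_*=O(\Gamma)$ be the time given by the theorem. If $\sigma t_*>\delta/2$, the bound exceeds $\mu$. Otherwise (4) allows at most $4M^2t_*/\delta$ points to reach distance $\delta$ by time $t_*$. Afterwards only $O(\Gamma)$ points are left.

(b) The first coordinates of $K$ points cut the interval into at most $K+1$ pieces. Over a piece $(u,v)$ the population dominates nothing above height $\psi(v)$, because $(v,\psi(v))$ is Pareto optimal. It thus misses an area of at least $s(v-u)^2/2$. The sum is at least $s\ell^2/(2K+2)$. □

**Example 1.** Let $f_k(x)=r^2-|x-c_k|^2$ with $c_1\neq c_2$. Theorem 2 applies to every start in $D$ at distance at least $\delta$ from the efficient set $[c_1,c_2]$. For constant $\eta$ and $\sigma=\mu^{-100}$, with high probability only $O(\log^{7/2}\mu)$ points ever come within $\delta/2$ of that set. Theorem 3 applies when the points $z_i$ have distance at least $\delta$ from the line through $c_1$ and $c_2$.

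## 7 An Arbitrary Number of Objectives

For $m\ge3$ the Hessian depends on the shapes of the faces, and we can no longer freeze it as in (6). When the objective gradients agree, a volume argument takes its place. It concerns the exact iteration
$$\Phi(X)=X+\eta\nabla\mathcal H_F(X),$$
without errors and without deletion.

### 7.1 Volume of the Successful Starts

**Assumption B.** The set $U\subset\mathbb R^d$ is bounded, open and convex. On $U$ the objectives are $C^2$ and satisfy, for all $k,l$ and some $\gamma>0$,
$$0<f_k\le1,\qquad|\nabla f_k|\le Mf_k,\qquad\|\nabla^2f_k\|\le Mf_k,\qquad\nabla f_k\cdot\nabla f_l\ge\gamma f_kf_l .$$

Fix $H_0>0$. Let $\Omega_N$ be the set of starts $X$ with $\mathcal H_F(X)\ge H_0$ for which $X,\Phi(X),\dots,\Phi^N(X)$ are generic and lie in $U^\mu$. The proof below shows that genericity excludes only a null set. In this section $T=N\eta$.

**Theorem 4.** *Under Assumption B there are $\eta_0,c,C>0$, depending only on $m,d,M,\gamma,H_0$, such that for $\eta\le\eta_0$ and all $N$,*
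$$\operatorname{vol}(\Omega_N)\le\operatorname{vol}(U)^\mu\exp\big(CT-c\,T^{m/(m-1)}\big).$$

*Proof.* *Step 1: injectivity and ascent.* Let $X\in U^\mu$ be generic, and put $g=\nabla\mathcal H_F(X)$. Proposition 1, Taylor's formula for $f$ and the bound $A_{ik}\le1$ give
$$\mathcal H_F(X')\ge\mathcal H_F(X)+g\cdot(X'-X)-C|X'-X|^2\quad\text{for all }X'\in U^\mu.\tag{11}$$
For generic $X'$, add (11) to the same inequality with $X$ and $X'$ exchanged. This yields
$$(\Phi(X)-\Phi(X'))\cdot(X-X')\ge(1-2C\eta)|X-X'|^2.$$
So $\Phi$ is injective for small $\eta$. Also, by (11), a step inside $U^\mu$ raises $\mathcal H_F$ by at least $\eta|g|^2/2$. Along an orbit from $\Omega_N$ we therefore have $\mathcal H_F\ge H_0$ and
$$\eta\sum_{n<N}|g^{(n)}|^2\le2.\tag{12}$$

*Step 2: expansion of volume.* Put $\alpha_{ik}=y_{ik}A_{ik}$. For each $k$ the prisms $[0,y_{ik}]\times W_{ik}$ partition the dominated region, so $\sum_i\alpha_{ik}=\mathcal H_F\le1$. Put also
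$$e_i=\sum_{k\ne l}y_{ik}y_{il}E_{ikl}\le m^2,\qquad e=\sum_ie_i .$$
Since $A_{ik}\le y_{il}E_{ikl}$, we have $\alpha_{ik}\le e_i$.

The Hessian $B$ of $\mathcal H_F$ has the blocks
$$B_{ij}=\sum_{k\ne l}\frac{\partial A_{ik}}{\partial y_{jl}}\nabla f_k(x_i)\nabla f_l(x_j)^\top+\delta_{ij}\sum_kA_{ik}\nabla^2f_k(x_i).$$
By Lemma 1 only terms with $y_{jl}\le y_{il}$ occur, and $\sum_j\|B_{ij}\|_{\mathrm F}\le Ce_i$ in the Frobenius norm. Hence $\|B\|\le C$ and $\|B\|_{\mathrm F}^2\le Ce$. Assumption B also gives $\operatorname{tr}B\ge\gamma e-C$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain for small $\eta$
$$\log\det(I+\eta B)\ge\eta\,(\gamma e/2-C).\tag{13}$$

In particular, $\Phi$ is a local diffeomorphism on the generic populations. The non-generic ones form a null set because $\nabla f_k\ne0$. So their preimages are null as well.

*Step 3: small speed forces large expansion.* Let $v_i=\prod_ly_{il}$. Choose $\vartheta>0$ so that $\{z\in[0,1]^m:\prod_lz_l<\vartheta\}$ has volume at most $H_0/2$. This set contains the prisms of all points with $v_i<\vartheta$. So $I_0=\{i:\alpha_{i1}>0,\ v_i\ge\vartheta\}$ satisfies $\sum_{i\in I_0}\alpha_{i1}\ge H_0/2$.

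For $i\in I_0$, the Loomis–Whitney inequality [12] applied to $W_{i1}\subset\mathbb R^{m-1}$ states that $A_{i1}^{m-2}\le\prod_{l\ne1}E_{i1l}$. For $m=2$ both sides are $1$. Multiplying by $\prod_{l\ne1}y_{i1}y_{il}$ gives $\vartheta\alpha_{i1}^{m-2}\le e_i^{m-1}$.

By (1) and Assumption B, $|g_i|^2\ge\gamma\alpha_{i1}^2$. Together these bounds give $\alpha_{i1}\le Ce_i^{(m-1)/m}|g_i|^{2/m}$. Summing over $I_0$ with Hölder's inequality yields
$$e^{(m-1)/m}\,|g|^{2/m}\ge c.\tag{14}$$

*Step 4: conclusion.* Sum (14) over the steps, and apply Hölder's inequality with (12). The result is $\eta\sum_{n<N}e^{(n)}\ge cT^{m/(m-1)}$. By (13), the injective map $\Phi^N:\Omega_N\to U^\mu$ has Jacobian determinant at least $\exp(cT^{m/(m-1)}-CT)$. The change of variables formula completes the proof. □

**Corollary 3.** *Let Assumption B hold, let $\eta\le\eta_0$, and fix $\beta,\delta>0$. Consider the starts with $\mathcal H_F\ge H_0$ from which $\beta\mu$ points each travel a distance $\delta$ while the whole population stays in $U$. Their share of $U^\mu$ is $\exp(-\Omega(\mu^{m/(m-1)}))$.*

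*Proof.* We have $\sum_i|g_i|\le M\sum_{i,k}\alpha_{ik}\le mM$. So the journey takes time at least $\beta\delta\mu/(mM)$. □

**Remark 1.** If the objectives are bounded away from zero on $U$, an extreme point has a face of constant size, and (12) alone gives $T=O(1)$. This is the effect described in [4]. The constants of Theorem 4 need no such bound. The theorem therefore also covers populations that extend to the boundary of the reference space, where the extreme points have no advantage.

### 7.2 Sharpness

**Theorem 5.** *(a) For every $m\ge2$ there is a problem with $d=m$ that satisfies Assumption B on $U=(-1,0)\times(-3\log\mu,3\log\mu)^{m-1}$, with $M$ and $\gamma$ independent of $\mu$, and has the following property. For a suitable $H_0$, all $\eta\le\eta_0$, large $\mu$ and $\mu^{1-1/m}\log\mu\le T\le c\mu$,*
$$\operatorname{vol}(\Omega_N)\ge\operatorname{vol}(U)^\mu\exp\big(-CT^{m/(m-1)}\big).$$

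*(b) There are a bi-objective problem satisfying Assumption A and constants $\varepsilon,\delta,C>0$ with the following property. For every large $\mu$ and $\sigma\le e^{-C\mu}$, some start of $\mu$ $\varepsilon$-regular points moves all its points a distance $\delta$ without any deletion, whatever the errors are.*

So the exponent in Theorem 4 is optimal. For constant $\eta$, the factor $\Lambda^{7/2}$ in Corollary 2(a) cannot be replaced by $o(\Lambda)$.

*Proof.* Write $x=(s,w)\in\mathbb R\times\mathbb R^{m-1}$, and let $f(s,w)=e^s\zeta(w)$ with $\sum_k\zeta_k=1$.

For (a) take $\zeta_k=e^{w_k/2}/\sum_le^{w_l/2}$, where $w_m=0$. The first two derivatives of $\log f_k$ are bounded. The gradient of $\log f_k$ has $s$-component $1$ and a $w$-component of norm at most $1/\sqrt2$. So Assumption B holds with $\gamma=1/2$.

For (b) take $\zeta=(w,1-w)$, and modify $e^s$ for $s>0$ to a positive function that is bounded with its derivatives. At $s=-1/2$ the two gradients are uniformly independent for $w\in[0,1]$, so these points are $\varepsilon$-regular.

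*The ideal motion.* Let $n$ be large. For every vector $\nu$ of $m$ positive integers with sum $n$, place a point at $s=-1/2$ with $\zeta(w)=\nu/n$. There are $K=\binom{n-1}{m-1}$ such points. While they share the value of $s$, their objective vectors are $h\nu$ with $h=e^s/n$. In each step give all of them the velocity
$$h^{m-1}\sum_k\nabla f_k=n^{1-m}e^{ms}(1,0).\tag{15}$$
Up to time $n^{m-1}/4$ we have $s\le-1/4$, and by time $n^{m-1}/8$ they have moved a constant distance.

*Faces near the lattice.* Suppose that every objective vector is within $rh$ of its lattice vector $h\nu$ in each coordinate, where $r\le1/4$. We claim that
$$|A_{ik}-h^{m-1}|\le Crh^{m-1}.\tag{16}$$
Scale to $h=1$, and let point $i$ belong to $\nu$.

If a vector $z$ in its projected box has $z_l<\nu_l-m$, add $1$ to every coordinate of $\nu$ and then subtract $m$ from coordinate $l$. The point belonging to this lattice vector is higher in coordinate $k$ and covers $z$. So $W_{ik}$ lies in a cube of side $m+1$.

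Next suppose that all coordinates of $z\ge0$ are farther than $r$ from the integers. Then $z$ lies in the projected box of the point belonging to $\nu'$ exactly if $\lceil z\rceil\le(\nu')^{\check k}$. Among such $\nu'$, if any exist, the unique highest one in coordinate $k$ has $(\nu')^{\check k}=\lceil z\rceil$. So $z\in W_{ik}$ exactly if $\lceil z\rceil=\nu^{\check k}$. Thus $W_{ik}$ differs from a unit cube by a volume $O(r)$, which proves (16).

*Perturbed motion.* Let $\Delta$ be the largest distance of a point from its ideal position. While $\Delta\le c/n$, all $K$ points are proper, also during the moves. By (1), (15) and (16), one step then increases $\Delta$ to at most
$$(1+C\eta n^{2-m})\Delta+\eta\sigma .$$
Up to time $n^{m-1}/4$ the total amplification is $e^{O(n)}$. If the initial $\Delta$ and $\sigma$ are at most $e^{-C'n}$, for a large constant $C'$, then $\Delta\le c/n$ throughout. With $n=\mu+1$ this proves (b).

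For (a), let $n$ be minimal with $n^{m-1}/4\ge T$. Then $K=O(T)\le\mu$, and the perturbed lattice points stay in $U$. Place the other $\mu-K$ points anywhere in $(-1,-3/4)\times(-1,1)^{m-1}$. For large $n$ this box is strictly dominated at all times. So these points neither move nor affect any face, and $\mathcal H_F$ is at least a constant $H_0$. Hence
$$\operatorname{vol}(\Omega_N)\ge\exp(-C\mu-CnK).$$
Finally, $nK=O(T^{m/(m-1)})$ and $\operatorname{vol}(U)^\mu=\exp(O(\mu\log\log\mu))$, while $T^{m/(m-1)}\ge\mu\log\mu$. This proves (a). □

## 8 Conclusions and Outlook

The hypervolume indicator gradient is cheap to evaluate, and its discontinuities do not obstruct ascent. Nevertheless, ascent with one small constant step size and with deletion cannot carry a large population to the front of any smooth bounded bi-objective problem from a uniformly non-critical start. With inverse-polynomial random errors it keeps polylogarithmically many points. In exact arithmetic, from a perturbed start with uniformly independent gradients, it keeps a vanishing fraction. This supports the normalization and repair mechanisms that were introduced on empirical grounds [5–8]. For $m$ objectives with agreeing gradients, we found the optimal exponent $m/(m-1)$ for the volume of successful starts.

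Several questions remain. With errors in every step and constant $\eta$, the number of points that can travel a fixed distance lies between order $\Lambda$ and order $\Lambda^{7/2}$. The exponent $10/11$ in Theorem 3 is unlikely to be optimal. Theorem 1 shows that kept or repaired points force a constant turnover of the list, but it does not say how many of them finally arrive. For $m\ge3$ we have not treated conflicting gradients, nor the time after the first point leaves $U$. Finally, it would be valuable to know which individual step size rules provably keep all $\mu$ points.
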